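# Limits to the speed of convergence of Crombez's overshooting projection method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crombez proposed to speed up the extrapolated parallel projection method by overshooting the diagonal of the product space. On two half-planes meeting at a small angle $2\theta$, we show that every overshoot rule in his range needs at least order $\theta^{-2}$ steps per digit, as plain projections do. On this example, order $\theta^{-1}$ first becomes possible when the range is doubled. On affine sets in $\mathbb R^m$, his decreasing overshoot gives either superlinear convergence or exactly the Kantorovich ratio of two eigenvalues of an associated matrix. If that matrix has two distinct positive eigenvalues, then from most distant starting points the algorithm is asymptotically slower than the method it modifies.

*Mathematics Subject Classification:* 65B99, 90C25.
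*Key words and phrases:* projections onto convex sets, speed of convergence, lower bound, Kantorovich ratio.

## 1. Introduction

Let $C_1,\dots,C_r$ be closed convex subsets of $\mathbb R^m$ with nonempty intersection $C^*$, and let $P_j$ be the projection onto $C_j$. The convex feasibility problem asks for a point of $C^*$. We refer to [3] and [4] for projection methods and their rates. These methods are slow when the iterates must travel along a narrow corridor between the sets.

Pierra [13] reduced the problem to two sets in $(\mathbb R^m)^r$, the product $\mathcal F=C_1\times\dots\times C_r$ and the diagonal $\mathcal D$. His extrapolated parallel method, called PAR below, makes a relaxed projection onto $\mathcal F$ with a geometrically determined coefficient $\lambda_k$. It then projects the resulting point $Y_k$ to $X_k\in\mathcal D$.

Crombez [5] suggested starting the next step from a point beyond the diagonal,

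$$Z_k=X_k+\gamma_k(X_k-Y_k).\tag{1}$$

We call $\gamma_k$ the *overshoot*. His choice, with constants $M,B>0$, is

$$\gamma_k=\min\Big(\frac1{\lambda_k},\frac Mk\Big)\min\Big(1,\frac B{\|X_k-Y_k\|}\Big).\tag{2}$$

He proved convergence. His experiments showed large gains in some cases, and less dependence on the starting point. Other non-monotone schemes followed in [6] and [7]. To our knowledge, no rate has been established for the algorithm of [5].

There are reasons to hope for acceleration. For two subspaces at angle $\theta$, tuned relaxations reduce the number of steps per digit from order $\theta^{-2}$ to order $\theta^{-1}$ [8], and there are local extensions to manifolds and some convex sets [9]. For two affine subspaces, the best worst-case residual after $N$ projections has order $1/N$ [11]. We obtain two limits on what the overshoot can achieve.

The first (Theorem 1) concerns all rules with $0\le\gamma_k\le\Gamma/\lambda_k$, including rules that know the sets. Rule (2) has $\Gamma=1$. For every $\Gamma<2$, two half-planes force order $\theta^{-2}$ steps per digit. For $\Gamma=2$, order $\theta^{-1}$ is attainable on the same example. For every rule with $\Gamma=1$, the worst-case least residual in $N$ steps has exact order $N^{-1/2}$.

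The second (Theorem 2) concerns rule (2) on affine sets. There PAR is a gradient method with exact line search for the error. Such methods settle into a zigzag between two directions, as Akaike [2] showed for steepest descent; see also [10] and [14]. The zigzags form a continuous family, and the limiting error ratio depends on the starting point. It is at most the Kantorovich ratio $(s_n-s_1)/(s_n+s_1)$, where $s_1<\dots<s_n$ are the relevant eigenvalues.

We show that the overshoot, although it tends to zero, removes this continuum. From every starting point, either convergence is superlinear or the error ratio tends to one of the finitely many numbers $(s_j-s_i)/(s_j+s_i)$. In the latter case we find the precise asymptotics of the error when $M>1/4$. If $n\ge2$, and either $M$ is small enough or the starting point is moved far enough along its ray, the limit is the worst possible one. PAR avoids that limit from almost every starting point.

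Perturbations of the exact step are commonly used to break the zigzag [15]. The closest analogue of our result that we know is in [12], where certain fixed relaxations of steepest descent lead to the Kantorovich ratio. Here the perturbation vanishes and acts through the previous direction. Our comparison of iterates two steps apart is borrowed from the theory of the unperturbed method [1], [10]. The new element is the drift formula (18).

Section 2 gives the algorithm and a general upper bound. Section 3 proves the two theorems, and Section 4 discusses examples and the scope of the results.

## 2. Description of the algorithm

Give $(\mathbb R^m)^r$ the inner product $\langle\!\langle V,W\rangle\!\rangle=\frac1r\sum_j\langle v_j,w_j\rangle$ and the associated norm $\|\cdot\|$. The factor $1/r$, absent in [5], only rescales $B$. For $x\in\mathbb R^m$ write $X=(x,\dots,x)\in\mathcal D$, so that $\|X\|=|x|$. The projection $P_{\mathcal F}$ acts componentwise, and $P_{\mathcal D}$ averages the components. The *residual* of $x$ is

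$$d(x)=\operatorname{dist}(X,\mathcal F)=\Big(\frac1r\sum_j\operatorname{dist}(x,C_j)^2\Big)^{1/2}.$$

**Algorithm** ([5]). Put $Z_0=X_0$ and $\gamma_0=0$. Step $k\ge1$ is performed if $x_{k-1}\notin C^*$. Let $G_{k-1}=Z_{k-1}-P_{\mathcal F}Z_{k-1}$, and let $a_{k-1}$ be the mean of its components. If $a_{k-1}=0$, replace $Z_{k-1}$ by $X_{k-1}$ and recompute; then $a_{k-1}\ne0$ by [5, Lemma 3]. Put

$$\lambda_k=\frac{\langle\!\langle X_{k-1}-P_{\mathcal F}Z_{k-1},\,G_{k-1}\rangle\!\rangle}{|a_{k-1}|^2}.\tag{3}$$

- If $\lambda_k>1$, the step is *long*. Put $Y_k=Z_{k-1}-\lambda_kG_{k-1}$ and $X_k=P_{\mathcal D}Y_k$. Choose $\gamma_k\ge0$ and define $Z_k$ by (1).
- Otherwise the step is *short*. Put $Z_k=X_k=P_{\mathcal D}P_{\mathcal F}Z_{k-1}$ and $\gamma_k=0$.

If the algorithm stops, we continue $\{x_k\}$ as a constant sequence. The choice $\gamma_k\equiv0$ gives PAR.

The following lemma refines [5, Lemmas 7 and 8]. It also shows that the factors involving $M$ and $B$ are not needed for convergence.

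**Lemma 1.** *If $0\le\gamma_k\le1/\lambda_k$ at all long steps, then $x_k$ converges to a point of $C^*$, and for $N\ge1$*

$$\min_{k\le2N}d(x_k)^2\le\frac4{3N}\operatorname{dist}(x_0,C^*)^2.$$

*Proof.* Replacing $Z_k$ by $X_k$ amounts to choosing $\gamma_k=0$, so we may ignore replacements. Fix $W\in\mathcal F\cap\mathcal D$ and put

$$\Delta_k=\|Z_{k-1}-W\|^2-\|Z_k-W\|^2,\quad \nu_k=\|G_{k-1}\|,\quad h_k=\|X_k-P_{\mathcal F}Z_{k-1}\|\ge d(x_k).$$

A short step has $\Delta_k\ge h_k^2$.

In a long step, (3) makes $X_k$ the projection of $X_{k-1}$ onto the half-space $\{X\in\mathcal D:\langle\!\langle X-P_{\mathcal F}Z_{k-1},G_{k-1}\rangle\!\rangle\le0\}$. This half-space contains $W$ and has $X_k$ on its boundary. Hence

$$\|X_{k-1}-W\|^2-\|X_k-W\|^2\ge\|X_k-X_{k-1}\|^2,$$

$$\|Z_{k-1}-X_k\|^2=\nu_k^2+h_k^2,\qquad\|X_k-Y_k\|^2=(\lambda_k-1)^2\nu_k^2+h_k^2.\tag{4}$$

Splitting along $\mathcal D$ and $\mathcal D^\perp$ gives

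$$\Delta_k\ge\|Z_{k-1}-X_k\|^2-\gamma_k^2\|X_k-Y_k\|^2\ge\big(1-(1-\lambda_k^{-1})^2\big)\nu_k^2+(1-\lambda_k^{-2})h_k^2.$$

Thus $\Delta_k\ge\frac34d(x_k)^2$ unless $1<\lambda_k<2$, in which case $\Delta_k\ge\frac34\nu_k^2$. In that case $X_k$ lies between $Y_k$ and $Z_k$, whose distances to $\mathcal F$ are at most $\nu_k$ and $\nu_{k+1}$. So $d(x_k)\le\max(\nu_k,\nu_{k+1})$. In all cases,

$$\Delta_k+\Delta_{k+1}\ge\tfrac34\min\big(d(x_k),d(x_{k+1})\big)^2,$$

and summation proves the estimate.

If infinitely many steps are short, then along them $Z_k=X_k$ and $d(x_k)\to0$. The Fejér monotone sequence $\{Z_k\}$ therefore has a cluster point in $\mathcal F\cap\mathcal D$, and converges to it. Otherwise $\{x_k\}$ is eventually Fejér monotone and $\liminf d(x_k)=0$, with the same conclusion. ∎

## 3. Speed of convergence of the constructed sequence

### A. Two half-planes

In this part $\theta>0$ is small, and $s=\sin\theta$, $c=\cos\theta$, $\tau=\tan\theta$. In $\mathbb R^2$ take

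$$w_1=(s,c),\quad w_2=(s,-c),\quad C_j=\{x:\langle w_j,x\rangle\le0\},\quad x_0=(c,s).\tag{5}$$

The intersection is a wedge of opening $2\theta$ around the negative horizontal axis.

For $Z=(z_1,z_2)$ with mean $x$, put $t_j=\langle w_j,z_j\rangle$. We say that $Z$ has *parameters* $(u,b,e)$ if, for some $z>0$,

$$x=z(1,u\tau),\qquad t_1+t_2=2szb,\qquad t_1-t_2=2sz(u-e),$$

possibly after reflecting in the horizontal axis and exchanging the two sets. Thus $Z_0$ has parameters $(1,1,0)$. The first parameter measures the width of the zigzag relative to the corridor. We denote its value at $Z_k$ by $u_k$.

**Lemma 2.** *Let $Z$ have parameters $u\ge1$, $b\ge1$, $0\le e<1$. Put $u'=\max(1,b/(u-e))$, suppose that $uu'\tau^2<1$, and let*

$$\zeta=\frac{1+u'^2\tau^2}{1-uu'\tau^2},\qquad g=\frac{\zeta u+u'}{c^2}.$$

*The step from $Z$ is long, with*

$$\lambda=\frac g{\zeta(u-e)}\ \text{ if }b\ge u-e,\qquad\lambda=\frac{2g}{\zeta(b+u-e)}\ \text{ otherwise}.\tag{6}$$

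*With overshoot $\gamma\ge0$, the next point has parameters $(u',b',e')$, where*

$$b'=1+\gamma(1+u'g-\zeta b)\ge1,\qquad e'=\gamma(s^2g+\zeta e)\ge0.\tag{7}$$

*Proof.* Write $t^+=\max(t,0)$. We have $t_1>t_2^+$ and $G=(t_1w_1,t_2^+w_2)$. With $T=t_1-t_2^+$, it follows that $t_1+t_2^+=u'T$ and $a=\frac12cT(u'\tau,1)$.

Since $G\perp P_{\mathcal F}Z$, formula (3) reads $\lambda=\langle x,a\rangle/|a|^2$. So $x'=x-\lambda a$ is the projection of $x$ onto $a^\perp$, namely $x'=z'(1,-u'\tau)$ with $z'=z/\zeta$. The second coordinate of $x-x'=\lambda a$ gives $\lambda T=2sz'g$. This is (6), and in both cases $\lambda\ge g/(\zeta u)>1$.

By (1),

$$t_j'=(1+\gamma)\langle w_j,x'\rangle+\gamma(\lambda t_j^+-t_j).$$

Dividing $t_1'+t_2'$ by $2sz'$ gives $b'$. Dividing $t_2'-t_1'$ by $2sz'$ gives

$$u'-e'=(1+\gamma)u'-\gamma g+\gamma\zeta(u-e),$$

which is the formula for $e'$. Finally, $b'\ge1$ because $\zeta b\le\zeta uu'\le u'g$. ∎

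**Lemma 3.** *Let $0\le\Gamma<2$ and $\bar u=10/(2-\Gamma)$. If $\theta$ is sufficiently small in terms of $\Gamma$, and $0\le\gamma_k\le\Gamma/\lambda_k$ throughout, then all steps are long and $1\le u_k\le\bar u$.*

*Proof.* We show that the conditions

$$1\le u,u'\le\bar u,\qquad b\ge1,\qquad0\le e\sqrt u\le\theta$$

are preserved. They hold at $Z_0$. They imply $\zeta=1+O(\theta^2)$ and $g=u+u'+O(\theta^2)$, with constants depending only on $\Gamma$.

We have $\gamma<2$ and $\lambda\ge(u+u')/(\zeta u)\ge2\zeta^{-1}\sqrt{u'/u}$. So (7) gives, for small $\theta$,

$$e'\sqrt{u'}\le\tfrac\Gamma2\zeta^2e\sqrt u+O(\theta^2)\le\theta.$$

If $b\ge u-e$, then $\zeta b=u'g/\lambda$, and

$$\gamma(u'g-\zeta b)\le\Gamma u'g\,\lambda^{-1}(1-\lambda^{-1})\le\tfrac\Gamma4u'g.$$

If $b<u-e$, then $u'=1$, and (6) together with $\zeta u\le g$ gives

$$\gamma(g-\zeta b)\le\Gamma\frac{(g+\zeta b)(g-\zeta b)}{2g}\le\tfrac\Gamma2g.$$

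In both cases

$$b'/u'\le3+\tfrac\Gamma2(\bar u+1)+O(\theta^2)\le\bar u-1+O(\theta^2).$$

Since $e'\le\theta$, the next width $\max(1,b'/(u'-e'))$ is at most $\bar u$ for small $\theta$. ∎

**Lemma 4.** *There is an absolute constant $\kappa\in(0,1)$ with the following property. If $\theta\le\kappa$ and $K=\lfloor\kappa/\theta\rfloor$, one can choose $0\le\gamma_k\le2/\lambda_k$ so that all steps are long and $u_k^2=\min(k,K)$ for $k\ge1$.*

*Proof.* Put $\varepsilon=K\theta^2$, so that $K\varepsilon\le\kappa^2$. Implied constants are absolute, and $\kappa$ is taken small. Let $u,u',u''$ be three consecutive prescribed widths, with $u_0=1$. Then $u^2\le u'^2\le u^2+1$ and $u''^2\le u'^2+1$.

Suppose that $b=u'(u-e)$ and $0\le e\le18\varepsilon u$, as is true at $Z_0$. Then $\zeta=1+O(\varepsilon)$ and $g=(u+u')(1+O(\varepsilon))$. Hence

$$\lambda\le2\Big(1+\frac1{4u^2}\Big)(1+O(\varepsilon)),\qquad u'g-\zeta b=u'^2+O(\kappa^2).$$

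Put $\bar\gamma=1-1/(3u^2)$. As $\varepsilon\le\kappa^2/u^2$, we have $\bar\gamma\lambda\le2$. For $0\le\gamma\le\bar\gamma$, (7) gives

$$e'\le3\theta^2u'+\Big(1-\frac1{6K}\Big)18\varepsilon u'=18\varepsilon u'.$$

At $\gamma=0$ we have $b'/(u'-e')=1/u'\le u''$. At $\gamma=\bar\gamma$, using $1+u'^2\le3u^2$, we have

$$b'\ge1+u'^2-O(\kappa^2)\ge u'^2+\tfrac12\ge u'u''.$$

By continuity, some $\gamma\in[0,\bar\gamma]$ gives $b'=u''(u'-e')$. This continues the induction. ∎

These lemmas locate the threshold for acceleration in the corridor.

**Theorem 1.** (i) *Let $0\le\Gamma<2$, and let $\theta$ be sufficiently small in terms of $\Gamma$. For problem (5) and every choice $0\le\gamma_k\le\Gamma/\lambda_k$, no step is short and*

$$\operatorname{dist}(x_k,C^*)\ge\cos^k\Big(\frac{20\,\theta}{2-\Gamma}\Big)\qquad(k\ge0).$$

(ii) *For problem (5) with small $\theta$, some choice $0\le\gamma_k\le2/\lambda_k$ gives $\operatorname{dist}(x_k,C^*)\le2(1-\kappa\theta/2)^k$, where $\kappa>0$ is absolute.*

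(iii) *For every rule with $0\le\gamma_k\le1/\lambda_k$, including (2), the supremum of $\min_{k\le N}d(x_k)/\operatorname{dist}(x_0,C^*)$ over all consistent problems and all $x_0\notin C^*$ has exact order $N^{-1/2}$ as $N\to\infty$.*

*Proof.* The iterates lie on alternate sides of the horizontal axis, at angles $\psi_k=\arctan(u_k\tau)$. By the proof of Lemma 2,

$$|x_{k+1}|=|x_k|\cos(\psi_k+\psi_{k+1}).$$

In (i), Lemma 3 gives $\theta\le\psi_k\le\bar u\theta$. In particular, the point of $C^*$ nearest to $x_k$ is the origin, and the bound follows.

In (ii), the ratio for $k\ge K$ is $(1-K\tau^2)/(1+K\tau^2)\le1-\kappa\theta/2$, and $(1-\kappa\theta/2)^{-K}\le2$.

In (iii), the upper bound is Lemma 1. For the lower bound, use (i) with $\Gamma=1$ and $\theta=N^{-1/2}$, and note that $d(x_k)\ge|x_k|\sin(2\theta)/\sqrt2$. ∎

### B. Affine sets

Now let the $C_j$ be affine subspaces, let $x_0\notin C^*$, and let $x^*$ be the projection of $x_0$ onto $C^*$. We translate so that $x^*=0$. The matrix

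$$S=I-\frac1r\sum_jP_j$$

is symmetric, satisfies $0\le S\le I$, and has kernel $C^*$. Write $x_0=\sum_{l=1}^n\xi_0^le_l$ with all $\xi_0^l\ne0$, where the $e_l$ are unit eigenvectors with eigenvalues $0<s_1<\dots<s_n\le1$. Let $E$ be their span. A sequence $y_k$ tends to zero *superlinearly* if $|y_k|^{1/k}\to0$; this includes finite termination.

As long as the algorithm has not stopped, put

$$\delta_k=x_{k-1}-x_k,\quad\sigma_k=1/\lambda_k,\quad\rho_k=|x_k|/|x_{k-1}|,\quad v_k=x_k/|x_k|.$$

**Lemma 5.** *For any overshoots, the iterates lie in $E$ and satisfy*

$$a_k=(1+\gamma_k)Sx_k+\gamma_k(1-\sigma_k)\delta_k,\qquad\sigma_{k+1}=\frac{|a_k|^2}{\langle x_k,a_k\rangle}\ge s_1,\tag{8}$$

*with $a_0=Sx_0$, and $x_{k+1}=x_k-\max(\lambda_{k+1},1)a_k$. If step $k$ is long, then*

$$x_k\perp\delta_k,\qquad\rho_k^2\le1-s_1,\qquad\|X_k-Y_k\|\le\|Z_{k-1}\|/s_1.\tag{9}$$

*Under rule (2), $\gamma_k=M/k$ at all sufficiently late long steps.*

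*Proof.* The map $Q=I-P_{\mathcal F}$ is a linear orthogonal projection, so (3) becomes $\lambda_k=\langle x_{k-1},a_{k-1}\rangle/|a_{k-1}|^2$. In a long step, $\delta_k=\lambda_ka_{k-1}\perp x_k$ and $QY_k=(1-\lambda_k)G_{k-1}$. Applying $Q$ to (1) and averaging gives the formula for $a_k$. After a short step, $a_k=Sx_k$.

It follows that $\langle x_k,a_k\rangle\ge s_1|x_k|^2$. So no replacement occurs, and $\sigma_{k+1}\ge s_1$ by the Cauchy–Schwarz inequality. A long step has

$$|\delta_k|^2=\lambda_k\langle x_{k-1},a_{k-1}\rangle\ge s_1|x_{k-1}|^2,\qquad\|X_k-Y_k\|\le\|Y_k\|\le\lambda_k\|Z_{k-1}\|.$$

This proves (9).

Under (2), Lemma 1 and $E\cap C^*=\{0\}$ give $x_k\to0$. Also $\|Z_k-X_k\|\le BM/k$. Hence $\|X_k-Y_k\|\to0$ along the long steps, and the last assertion follows. ∎

For $0\ne v\in E$ define

$$\sigma(v)=\frac{|Sv|^2}{\langle v,Sv\rangle},\qquad\Phi v=v-\frac{Sv}{\sigma(v)},\qquad\varphi(v)=\frac{|\Phi v|}{|v|}.$$

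The homogeneous map $\Phi$ is one step of PAR, and $\varphi$ vanishes exactly at eigenvectors. Since $\Phi v\perp Sv$, whenever $\Phi v\ne0$ we have

$$\langle\Phi^2v,v\rangle=|\Phi v|^2,\qquad\text{and hence}\quad\varphi(\Phi v)\ge\varphi(v).\tag{10}$$

We measure the departure from PAR by $p_k=|a_k-Sx_k|/|x_k|$. By (8) and (9),

$$p_0=0,\qquad p_k\le2\gamma_k/\rho_k.\tag{11}$$

If $p_k\le s_1/2$, then

$$\sigma_{k+1}=\sigma(v_k)+O(p_k),\qquad x_{k+1}/|x_k|=\Phi v_k+O(p_k).\tag{12}$$

This holds for short steps too, because $1/\sigma(v)\ge1$. Finally, for $K\le K'$ put

$$V(K,K')=p_K+\max_{K<k\le K'}\gamma_k+\sum_{K<k\le K'}\gamma_k^2+\sum_{K<k<K'}|\gamma_{k+1}-\gamma_k|,$$

where empty sums and maxima are zero.

The next lemma is the main step. Although $\sum\gamma_k$ may diverge, the first-order effect of the overshoot on the error ratio has a fixed sign over two steps.

**Lemma 6.** *For every $c>0$ there are $c_1,\eta>0$, depending only on $c$ and $S$, with the following properties for any overshoots.*

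(a) *If $\varphi(v_K)\ge c$ and $V(K,K')\le\eta$, then for $K\le k\le K'$ step $k+1$ is long and*

$$\rho_{k+1}\ge c/3,\qquad s_1+c_1\le\sigma_{k+1}\le s_n-c_1.\tag{13}$$

(b) *If these hypotheses hold for all $K'$, then $\rho_k\to\rho\in(0,1)$, $|v_{k+1}-v_{k-1}|\to0$, and $\sum\gamma_k(\sigma_{k+1}-\sigma_k)^2<\infty$. Every cluster point $v$ of $\{v_k\}$ involves exactly two eigenvectors $e_i,e_j$, and*

$$\sigma(v)+\sigma(\Phi v)=s_i+s_j,\qquad(1-\rho^2)\,\sigma(v)\,\sigma(\Phi v)=s_is_j.\tag{14}$$

*Proof.* Implied constants depend only on $c$ and $S$. The number $\sigma(v)$ is a weighted mean of the eigenvalues involved in $v$. By compactness, there is $c_1>0$ such that $s_1+2c_1\le\sigma(v)\le s_n-2c_1$ whenever $\varphi(v)\ge c/2$.

Suppose that $\varphi(v_k)\ge c/2$ for $K\le k\le L$, where $L\le K'$. For small $\eta$, successive use of (11) and (12) gives the conclusions of (a) for these $k$. It also gives $p_k=O(\gamma_k)$ for $K<k\le L$. So (a) follows by induction once we show that $\varphi(v_{L+1})\ge c/2$.

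Put $f_k=\log\varphi(v_k)$. By (10) and (12),

$$f_{k+1}\ge f_k-O(\eta),\qquad\log\rho_{k+1}=f_k+O(\eta)\qquad(K\le k\le L).\tag{15}$$

This suffices if $L\le K+3$. For longer runs we need errors that can be summed.

Put

$$\mu_{k+1}=\frac{\sigma_{k+1}}{1+\gamma_k},\quad\epsilon_k=\frac{\gamma_k(1-\sigma_k)}{1+\gamma_k},\quad H_k=\frac{\langle x_{k+1},x_{k-1}\rangle}{|x_k|^2}-1,\quad\omega_k=|v_{k+1}-v_{k-1}|.$$

When step $k+1$ is long, (8) reads

$$Sx_k=\mu_{k+1}\delta_{k+1}-\epsilon_k\delta_k.\tag{16}$$

By the definitions,

$$\rho_{k+1}(1-\omega_k^2/2)=\rho_k(1+H_k).\tag{17}$$

Moreover, (10) and (12) give $H_k=O(\gamma_{k-1}+\gamma_k)$ for $K+2\le k\le L$.

Let $K+3\le k\le L$. Using (16) and the orthogonality in (9), we find

$$\langle Sx_k,x_{k-1}\rangle=-\mu_{k+1}H_k|x_k|^2-\epsilon_k|\delta_k|^2,$$

$$\langle Sx_{k-1},x_k\rangle=-\epsilon_{k-1}\big(H_{k-1}|x_{k-1}|^2+|\delta_k|^2\big).$$

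As $S$ is symmetric, these are equal. Therefore

$$\mu_{k+1}\rho_k^2H_k=(\epsilon_{k-1}-\epsilon_k)(1-\rho_k^2)+\epsilon_{k-1}H_{k-1}.$$

For $K+3\le k\le L-1$, put $R_k=\sum_{l=k-2}^{k+1}\gamma_l^2+|\gamma_k-\gamma_{k-1}|+|\gamma_{k+1}-\gamma_k|$. The last identity, at $k$ and at $k+1$, yields

$$H_k=\gamma_k\frac{\sigma_k-\sigma_{k-1}}{\sigma_{k+1}}(\rho_k^{-2}-1)+O(R_k),\qquad H_{k+1}=\gamma_k\frac{\sigma_{k+1}-\sigma_k}{\sigma_{k+2}}(\rho_{k+1}^{-2}-1)+O(R_k).$$

By (12) and (17), each of $\sigma_{k+1}-\sigma_{k-1}$, $\sigma_{k+2}-\sigma_k$ and $\rho_{k+1}-\rho_k$ is $O\big(\omega_{k-1}+\omega_k+\sum_{l=k-2}^{k+1}\gamma_l\big)$. We may thus replace $\sigma_{k-1},\sigma_{k+2},\rho_{k+1}$ by $\sigma_{k+1},\sigma_k,\rho_k$. The main terms then add up to $\gamma_kJ_k$, where

$$J_k=\frac{(\sigma_{k+1}-\sigma_k)^2}{\sigma_k\sigma_{k+1}}(\rho_k^{-2}-1)\ge s_1(\sigma_{k+1}-\sigma_k)^2.$$

Put $\Omega_k=-\log(1-\omega_k^2/2)\ge\omega_k^2/2$. Taking logarithms in (17), we obtain

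$$\log\frac{\rho_{k+2}}{\rho_k}=\Omega_k+\Omega_{k+1}+\gamma_kJ_k+O\big(\gamma_k(\omega_{k-1}+\omega_k)+R_k\big).\tag{18}$$

Sum this over $K+3\le k\le L-1$. We have $\sum R_k=O(\eta)$ and $\gamma_{K+3}\omega_{K+2}\le2\eta$. By Young's inequality, the other mixed terms contribute at most $\frac14\sum\omega_k^2+O(\eta)$ in absolute value. Hence

$$\log\frac{\rho_{L+1}\rho_L}{\rho_{K+4}\rho_{K+3}}\ge\sum_{k=K+3}^{L-1}\Big(\frac{\omega_k^2}4+\gamma_kJ_k\Big)-O(\eta).\tag{19}$$

Together with (15), this gives

$$2f_{L+1}\ge f_L+f_{L-1}-O(\eta)\ge f_{K+3}+f_{K+2}-O(\eta)\ge2\log c-O(\eta).$$

The constants do not depend on $L$, so (a) is proved for small $\eta$.

In (b), the left side of (19) is bounded. Thus $\sum\omega_k^2$ and $\sum\gamma_kJ_k$ converge, and the right side of (18) is absolutely summable. Since $\rho_{k+1}-\rho_k\to0$ by (17), the sequence $\rho_k$ converges. Its limit $\rho$ lies in $(0,1)$ by (9) and (13).

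Let $v$ be a cluster point. As $p_k\to0$ and $\omega_k\to0$, (12) gives $\varphi(v)=\rho$ and $\Phi^2v=\rho^2v$. With $\sigma=\sigma(v)$ and $\sigma'=\sigma(\Phi v)$, every eigenvalue involved in $v$ is therefore a root of

$$(s-\sigma)(s-\sigma')=\rho^2\sigma\sigma'.$$

Since $v$ is not an eigenvector, both roots are involved, and (14) follows. ∎

In the next three lemmas the overshoots are given by (2). We write $x_k=\sum_l\xi_k^le_l$.

**Lemma 7.** *Suppose that $x_k$ does not tend to zero superlinearly. Then all late steps are long, and there are $i<j$ such that*

$$\sigma_k\to\bar s=\frac{s_i+s_j}2,\qquad\rho_k\to\rho=\frac{s_j-s_i}{s_j+s_i}.$$

*For $l<i$ and $l>j$, the coordinate $\xi_k^l$ tends to zero superlinearly. For $i<l<j$, the quotient $\xi_k^l/|x_k|$ is exponentially small.*

*Proof.* Suppose first that $\min(\rho_k,\rho_{k+1})\to0$. Since $\gamma_k\le1$, Lemma 5 gives $|x_{k+1}|\le|x_k|+\gamma_k|x_{k-1}|$ for either kind of step. Thus $y_k=\max(|x_k|,|x_{k-1}|)$ satisfies

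$$y_{k+1}\le\min(2,\rho_k+\gamma_k)\,y_k.$$

Then $y_{k+2}/y_k\to0$, contrary to the hypothesis.

So there are $c>0$ and arbitrarily large $K$ with $\rho_K,\rho_{K+1}\ge2c$. By (11) and (12), for large such $K$ we have $p_K=O(1/K)$ and $\varphi(v_K)\ge c$. If $V(K,K')\le\eta$, then steps $K+1,\dots,K'+1$ are long and have $\gamma_k=M/k$. Hence $V(K,K'+1)=O(1/K)\le\eta$. By induction, Lemma 6(b) applies.

By (12) and (14), $\{\sigma_k\}$ has finitely many cluster points. Also $\sigma_{k+2}-\sigma_k\to0$. So its even and odd subsequences both converge. Their limits coincide, because $\sum k^{-1}(\sigma_{k+1}-\sigma_k)^2<\infty$. Call the limit $\bar s$. Then (14) gives $s_i=(1-\rho)\bar s$ and $s_j=(1+\rho)\bar s$.

By (16), each coordinate satisfies

$$\xi_{k+1}^l=(A_l+o(1))\xi_k^l+o(1)\xi_{k-1}^l,\qquad A_l=1-s_l/\bar s.$$

For $i<l<j$, this gives $\limsup|\xi_k^l|^{1/k}\le|A_l|<\rho$.

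For $l<i$ or $l>j$, choose any $0<\varepsilon<\rho<\rho'<|A_l|$. If $|\xi_k^l|>\varepsilon|\xi_{k-1}^l|$ at a sufficiently late index, then $|\xi_{k+1}^l|\ge\rho'|\xi_k^l|>0$, and this persists. That contradicts $|x_k|^{1/k}\to\rho$. Hence $|\xi_k^l|\le\varepsilon|\xi_{k-1}^l|$ for all large $k$. ∎

For the quotients $q_k^l=\xi_k^l/\xi_{k-1}^l$, when they are defined and nonzero, (16) becomes

$$q_{k+1}^l=1-\frac{\tilde s_k^l}{\mu_{k+1}},\qquad\tilde s_k^l=s_l+\epsilon_k\Big(\frac1{q_k^l}-1\Big).\tag{20}$$

**Lemma 8.** *Let $c>0$. There are $M_0=M_0(c,S)>0$ and $R=R(c,S,M)$ with the following property. If $\varphi(v_0)\ge c$, and either $M\le M_0$ or $|x_0|\ge RB$, then Lemma 7 applies with $i=1$ and $j=n$.*

*Proof.* Take $\eta$ as in Lemma 6, decreased below in terms of $c$ and $S$ only. We show by induction that $V(0,K')\le\eta$ for all $K'$. We have $V(0,0)=0$. If the bound holds for $K'$, then steps $1,\dots,K'+1$ are long and satisfy (13).

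By (9), $\|Z_k\|\le|x_k|+\gamma_k\|Z_{k-1}\|/s_1$. With $\eta\le cs_1/6$, it follows inductively that $\|Z_k\|\le2|x_k|$ for $k\le K'$. By (4), $\|X_k-Y_k\|\ge(1-\sigma_k)|\delta_k|$. Therefore

$$c_1\sqrt{s_1}\,|x_{k-1}|\le\|X_k-Y_k\|\le2|x_{k-1}|/s_1\qquad(1\le k\le K'+1).\tag{21}$$

Fix an integer $k_0\ge M/s_1$ and split these indices into three consecutive groups.

- For $k\le k_0$, we can ensure that $\sum\gamma_k\le M/k_0$. This is automatic if $k_0=1$. In general it holds when $|x_0|/B$ is large, by (2), (21) and $|x_{k-1}|\ge(c/3)^{k-1}|x_0|$.
- For $k>k_0$ with $2|x_{k-1}|/s_1>B$, we have $\gamma_k=O\big((M/k_0)B/|x_{k-1}|\big)$. The norms decrease geometrically by (9), so these overshoots sum to $O(M/k_0)$.
- For the remaining indices, $\gamma_k=M/k$.

Thus $V(0,K'+1)=O((M+M^2)/k_0)$. This is at most $\eta$ if $M$ is small and $k_0=1$. For arbitrary $M$, it is at most $\eta$ if first $k_0$ and then $|x_0|/B$ are taken large. This completes the induction. As $\rho_k\ge c/3$, Lemma 7 applies.

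Let $l=1$ or $l=n$. By (13), $|1-s_l/\sigma_{k+1}|\ge c_1$, so $|q_1^l|\ge c_1$. By (20), $|q_k^l|\ge c_1/2$ implies $|q_{k+1}^l|\ge c_1-O(\eta)\ge c_1/2$. Neither extreme coordinate tends to zero superlinearly, so $i=1$ and $j=n$. ∎

**Lemma 9.** *In the situation of Lemma 7, let $M>1/4$. Then $k^\alpha\rho^{-k}|x_k|$ has a positive finite limit, where*

$$\alpha=M\,\frac{1-\bar s}{\bar s}\cdot\frac{1-\rho^2}{\rho^2}.\tag{22}$$

*Proof.* Implied constants may now depend on the orbit. Put $h=\rho\bar s=(s_j-s_i)/2$. All coordinates of $v_k$ other than the $i$th and $j$th are exponentially small. Since $\sigma(v_k)\to\bar s$, these two have moduli tending to positive limits. For large $k$, define $\ell_k$ by

$$s_j(\xi_k^j)^2=\exp(2\ell_k)\,s_i(\xi_k^i)^2.$$

Then (12) gives $\sigma_{k+1}=\bar s+h\tanh\ell_k+O(1/k)$, and so $\ell_k\to0$.

For $l=i,j$ we have $q_k^l=1-s_l/\sigma_k+O(1/k)$. Hence

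$$\tilde s_k^l=s_l\Big(1+\frac{\epsilon_k}{\sigma_k-s_l}\Big)+O(k^{-2}).\tag{23}$$

The relation $x_{k+1}\perp a_k$ says that $\tilde s_k^i\xi_k^i\xi_{k+1}^i+\tilde s_k^j\xi_k^j\xi_{k+1}^j$ is exponentially small relative to $|x_k|^2$. Taking logarithms of the moduli of the two terms, we get

$$\ell_k+\ell_{k+1}=\epsilon_k\Big(\frac1{\sigma_k-s_i}+\frac1{s_j-\sigma_k}\Big)+O(k^{-2}).$$

In particular $\ell_{k-1}=-\ell_k+O(1/k)$, so $\sigma_k=\bar s-h\tanh\ell_k+O(1/k)$. Substitution gives

$$\ell_{k+1}=-\ell_k+\frac MkF(\ell_k)+O(k^{-2}),\qquad F(\ell)=\frac2h(1-\bar s+h\tanh\ell)\cosh^2\ell.$$

Here $F'(0)=2$. Thus $\hat\ell_k=\ell_k-MF(0)/(2k)$ satisfies

$$|\hat\ell_{k+1}|\le\Big(1-\frac{2M+o(1)}k\Big)|\hat\ell_k|+O(k^{-2}).$$

Choose $\beta$ with $\frac12<\beta<\min(2M,1)$. Induction gives $\ell_k=O(k^{-\beta})$.

Write $1/\mu_{k+1}=(1+t_k)/\bar s$, so that $t_k=O(k^{-\beta})$, and put $g_k=M(1-\bar s)/(hk)$. By (20) and (23), up to errors $O(k^{-1-\beta})$,

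$$|q_{k+1}^i|=\rho-(1-\rho)(t_k+g_k),\qquad|q_{k+1}^j|=\rho+(1+\rho)(t_k-g_k).$$

The terms linear in $t_k$ cancel in the weighted mean

$$\frac{1+\rho}2\log|q_{k+1}^i|+\frac{1-\rho}2\log|q_{k+1}^j|=\log\rho-\frac\alpha k+O(k^{-2\beta}).$$

Summing over $k$ proves the lemma, because $|\xi_k^i|/|x_k|$ and $|\xi_k^j|/|x_k|$ have positive limits. ∎

For the comparison with PAR we need the following supplement to Akaike's theorem.

**Lemma 10.** *Suppose that $S$ has at least two distinct positive eigenvalues. For almost every $x_0\in\mathbb R^m$, the error ratio of PAR tends to a limit strictly smaller than $\rho_*=(s_n-s_1)/(s_n+s_1)$.*

*Proof.* Almost every $x_0$ involves all positive eigenvalues, and Lemma 6 then applies with $V=0$. By (14) and the inequality of arithmetic and geometric means, $\rho\le\rho_*$. Equality requires that every cluster point involve $e_1,e_n$ and satisfy $\sigma(v)=\sigma(\Phi v)$.

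In the coordinates $y_l=\xi^l/\xi^1$, $2\le l\le n$, the map $\Phi^2$ induces a rational map $\Psi$. It fixes the nonzero points of the $y_n$-axis, because in a plane $v$ and $\Phi^2v$ are both orthogonal to $S\Phi v$. Since $\omega_k\to0$, the equality $\rho=\rho_*$ forces the orbit of $\Psi$ to converge to one of the points

$$y^\pm=(0,\dots,0,\pm\sqrt{s_1/s_n}).$$

On a small complex neighbourhood of $y^\pm$, the map $\Psi$ multiplies each $y_l$ with $l<n$ by a factor close to $(s_1+s_n-2s_l)^2/(s_n-s_1)^2<1$. It changes $y_n$ by $O(\max_{l<n}|y_l|)$. On a smaller neighbourhood its iterates therefore converge uniformly to an analytic map, which is the identity on the $y_n$-axis. The nearby real points with limit $y^\pm$ thus form a null set.

At a nonzero point $v$ of the $y_n$-axis, the Jacobian matrix of $\Psi$ is triangular. Its diagonal entries are $1$ and the numbers $(1-s_l/\sigma(v))(1-s_l/\sigma(\Phi v))/\varphi(v)^2$ for $1<l<n$. These are nonzero for generic such $v$. A rational map whose Jacobian determinant is not identically zero has null preimages of null sets. So the set of all $y$ whose orbit tends to $y^\pm$ is null.

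Finally, take the $\xi_0^l$ to be the norms of the eigencomponents of $x_0-x^*$. Polar coordinates in each eigenspace show that the corresponding set of starting points is null. ∎

Undoing the translation, we arrive at the following result.

**Theorem 2.** *Let $C_1,\dots,C_r$ be affine subspaces of $\mathbb R^m$ with nonempty intersection. Let $S$ be the identity minus the mean of the projectors onto their direction spaces. Let $x_0\notin C^*$ have projection $x^*$ onto $C^*$, and let $s_1<\dots<s_n$ be the eigenvalues of $S$ involved in $x_0-x^*$. Run the algorithm with rule (2).*

(i) *Either $x_k\to x^*$ superlinearly, or only finitely many steps are short and, for some $i<j$,*$$\lim_{k\to\infty}\frac{|x_{k+1}-x^*|}{|x_k-x^*|}=\rho=\frac{s_j-s_i}{s_j+s_i}.$$

(ii) *In the second case, if $M>1/4$, then $|x_k-x^*|\sim Ak^{-\alpha}\rho^k$ for some $A>0$, with $\alpha$ given by (22) and $\bar s=(s_i+s_j)/2$.*

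(iii) *Suppose that $|x_1-x^*|\ge c|x_0-x^*|$, where $c>0$. If $M\le M_0(c,S)$, or if $|x_0-x^*|\ge R(c,S,M)\,B$, then the second case holds with $i=1$ and $j=n$.*

(iv) *Suppose that $S$ has at least two distinct positive eigenvalues. Call $x_0$ bad if the limiting error ratio exists and is strictly larger than that of PAR from $x_0$. Almost every $x_0$ is bad for all sufficiently small $M$. For any fixed $M$ and $B$, the bad points fill a fraction of the ball of radius $t$ about a given point of $C^*$ that tends to $1$ as $t\to\infty$.*

*Proof.* Parts (i)–(iii) are Lemmas 7, 9 and 8, since $\varphi(v_0)=|x_1-x^*|/|x_0-x^*|$.

For (iv), $\varphi(v_0)$ is positive almost everywhere and is invariant under dilations about the centre of the ball. For small $c$, it is therefore at least $c$ outside an arbitrarily small fraction of every such ball. The fraction on which $|x_0-x^*|<RB$ tends to zero as $t\to\infty$. Both assertions now follow from (iii) and Lemma 10. ∎

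At a bad starting point, the error of the algorithm divided by that of PAR tends to infinity exponentially.

## 4. Examples and concluding remarks

As a first example, take two lines in the plane at an angle $2\theta<\pi/2$. The eigenvalues of $S$ are $\sin^2\theta$ and $\cos^2\theta$. PAR has a constant error ratio, which takes every value in $[0,\cos2\theta]$ as the starting point varies. With rule (2), every run that is not superlinear has limiting ratio $\cos2\theta$. For $M>1/4$, the error of such a run is asymptotic to

$$A\,k^{-M\tan^22\theta}(\cos2\theta)^k.$$

Plain alternating projections achieve the ratio $\cos^22\theta$ with the same two projections.

Our second example is the experiment with eight planes in [5, Table 2], which reports residuals after 1000 iterations from three starting points. We divide them by the residuals of the sequential method, a linear iteration, to allow for the size of the initial error.

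| Starting point | $(0.1,0.2,0.3)$ | $(-1,2,-3)$ | $(3,-1,2)$ |
|---|---|---|---|
| PAR | 1584 | 1932 | 151 |
| Rule (2), $M=1$ | 1903 | 1803 | 1906 |

The pattern agrees with Theorem 2: the dependence on the starting point almost disappears, because the favourable case is lost. The fast runs with $M=10^3$ in that table stop by step 430, before the term $M/k$ in (2) becomes active. They do not conflict with an asymptotic statement, and Theorem 1(i) shows that such gains cannot be guaranteed.

Some restriction on the overshoot is necessary in Theorem 1(i). For problem (5), the choice $\gamma_1=\cot^22\theta$ gives $a_1=x_1/2$ and $x_2=0$. We do not claim that $\Gamma=2$ gives acceleration, or even convergence, for general convex sets.

Finally, Theorem 2(i) covers every starting point, but the extreme pair of eigenvalues is identified only under the conditions of part (iii). We have not determined whether, for every fixed $M$ and $B$, the starting points with superlinear convergence or a non-extreme pair form a null set.
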